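# On convex extended formulations of linear systems containing strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the solution set of a system of weak and strict linear inequalities can be described concisely with auxiliary variables and arbitrary convex constraints, each depending on at most $s$ linear forms. For some natural systems the answer is negative even when $s$ is almost the dimension of the space. Consider the nonnegative edge weightings of the complete graph on $n$ vertices whose support contains a $k$-clique, a set whose closure is the orthant. For every $\delta\in(0,1)$ there is $c>0$ such that, if $1/c\le k\le n^c$ and $s\le n^{2-\delta}$, this set needs at least $n^{ck}$ constraints. The exponent $2$ is optimal, and so is the order $k$ of the other exponent. For large $n$ we obtain the bound $2^{n^c}$ for the correlation polytope ($s\le n^{2-\delta}$) and for a system whose membership problem is solved by Gaussian elimination ($s\le n^{3-\delta}$, in dimension $\Theta(n^3)$). We also prove a dichotomy for the systems attached to finite constraint languages, with $s$ a small power of $n$.

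## 1. INTRODUCTION

We consider systems in $\mathbb R^N$ of the form

$$\sigma=\{a_i'w\ge b_i,\ i\in I_0;\ \ a_i'w>b_i,\ i\in I_1\},\tag{1.1}$$

with arbitrary index sets. Their solution sets are the evenly convex sets of Fenchel [7]. Goberna, Jornet and Rodríguez [11] showed that, for a consistent system, the dimension, the recession cone, the feasible directions and the optimal values can all be read from the relaxed system, in which every inequality is made weak. We show that the cost of describing the solution set behaves quite differently, even in a very permissive model.

A *formulation of rank $s$ and size $r\ge1$* of a convex set $C\subset\mathbb R^N$ is a representation

$$C=\pi\big(\{\xi\in M\mid A_j\xi\in K_j,\ j=1,\dots,r\}\big).\tag{1.2}$$

Here $M$ is an affine manifold of any finite dimension, $\pi:M\to\mathbb R^N$ and $A_j:M\to\mathbb R^s$ are affine maps, and $K_1,\dots,K_r\subset\mathbb R^s$ are convex. We write $\mathrm{xc}_s(C)$ for the least size. The sets $K_j$ need not be closed, semialgebraic or computable. Thus any system (1.1), finite or not, whose vectors $a_i$ span at most $s$ dimensions counts as one constraint. Linear, second-order cone and geometric programming fit in bounded rank, and a weak or strict linear matrix inequality of order $p$ has rank at most $p(p+1)/2$. Trivially $\mathrm{xc}_N(C)=1$.

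Two systems will serve as running examples. For $2\le k\le n$, let $K(n,k)\subset\mathbb R^{\binom n2}$ be the solution set of

$$\Big\{w\ge0;\ \ \sum_{e\notin G}w_e>0,\ \ G\text{ a graph on }n\text{ given vertices with no }k\text{-clique}\Big\}.$$

It consists of the nonnegative weightings whose support contains a $k$-clique. For $n\ge3$, index the coordinates of $\mathbb R^{2\binom n3}$ by the equations $z_iz_jz_l=\pm1$, $i<j<l$, and let $U(n)$ be the solution set of

$$\Big\{w\ge0;\ \ \sum_{e\text{ violated by }z}w_e>0,\ \ z\in\{\pm1\}^n\Big\}.$$

Membership in $U(n)$ is decided by Gaussian elimination modulo $2$. In both cases the relaxed system defines the orthant.

Our main result, Theorem 5.1, says that for each $\delta\in(0,1)$ there is $c>0$ with

$$\mathrm{xc}_s(K(n,k))\ge n^{ck}\qquad(s\le n^{2-\delta},\ \ 1/c\le k\le n^c).$$

Since $O(n^k)$ linear inequalities suffice, arbitrary convex constraints of rank $n^{2-\delta}$ save no more than a constant factor in the exponent, although one constraint of rank $\binom n2$ describes the set. For large $n$, the theorem also gives the lower bound $2^{n^c}$ for $U(n)$ when $s\le n^{3-\delta}$, and for the correlation polytope $\mathrm{COR}(n)=\operatorname{conv}\{zz'\mid z\in\{0,1\}^n\}$ when $s\le n^{2-\delta}$.

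The literature on extended formulations begins with Yannakakis [28] and mostly concerns closed sets and a prescribed cone. Superpolynomial lower bounds were proved for linear formulations in [8], [4] and [18], and for semidefinite ones in [19], [17] and [29]. Lifts over general cones were studied in [14]. Fawzi and Parrilo [6] bounded the number of factors when $\mathrm{COR}(n)$ is lifted to a product of semidefinite cones of fixed order. Saunderson [25] excluded lifts over finite products of cones with short chains of faces, but such an obstruction cannot apply to a polytope.

Large ranks cannot be reduced to the linear case by polyhedral approximation. A convex body in $\mathbb R^s$ may need $2^{\Omega(s)}$ facets for that purpose, whereas $\mathrm{COR}(n)$ and $K(n,k)$ have linear formulations of size $O(2^n)$.

Less is known about sets which are not closed. Netzer [20] showed that suitable families of faces can be removed without losing semidefinite representability. In rank one, our question is closely related to the monotone linear programs of Oliveira and Pudlák [22] and to the monotone separation complexity of Hrubeš [16]. Both papers ask for superpolynomial lower bounds for an explicit function. See [23] for a recent discussion, and [26] for bounds in a model where the bit length of the data is charged. The difficulty is that a strict inequality may hold with an arbitrarily small slack, so that no additive error can be tolerated. The case $s=1$ of Theorem 5.1 gives bounds of this kind (Remark 5.3).

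Section 2 constructs weights adapted to many constraints at once. Section 3 uses them to prove an exact theorem on affine combinations, on which everything else rests. Section 4 applies this theorem to a system of parity conditions, and Section 5 derives the results above. Section 6 treats finite constraint languages.

We write $[m]=\{1,\dots,m\}$. Real functions on a finite set $X$ are identified with vectors of $\mathbb R^X$, with the Euclidean norm $\|\cdot\|$, and are multiplied pointwise. For $S\subset[m]$ and $z\in\{\pm1\}^m$, let $\chi_S(z)=\prod_{i\in S}z_i$. We denote by $1_{T,\zeta}$ the indicator function of $\{z\mid z_T=\zeta\}$. Only the following properties of formulations will be needed.

**PROPOSITION 1.1.** *Let $C$ have a formulation of rank $s$ and size $r$.*

*(i) So do its affine images and its nonempty intersections with affine manifolds.*

*(ii) Let $X$ be finite and $w:X\to C$. There are maps $g_1,\dots,g_r:X\to\mathbb R^s$ such that $\sum_x\lambda(x)w(x)\in C$ for every $\lambda\in\mathbb R^X$ satisfying*

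$$\sum_x\lambda(x)=1,\qquad\sum_x\lambda(x)g_j(x)\in\operatorname{conv}g_j(X),\quad j\in[r].\tag{1.3}$$

**Proof.** For (i), modify $\pi$ or $M$. For (ii), choose a feasible point $\xi(x)$ in (1.2) with $\pi\xi(x)=w(x)$, and put $g_j(x)=A_j\xi(x)$. By (1.3), the point $\sum_x\lambda(x)\xi(x)$ is feasible. ∎

## 2. COMMON WEIGHTS

The first result follows from the theorem of the alternative for finite systems with strict inequalities. It will give decompositions with no error term.

**PROPOSITION 2.1.** *Let $X$ be finite, and let $\mathcal G_1,\dots,\mathcal G_r$ be finite subsets of $\mathbb R^X_+\setminus\{0\}$. Suppose that every $A\subset X$ with $|A|\ge|X|/r$ contains the support of a member of each $\mathcal G_j$. Then $\bigcap_j\operatorname{cone}\mathcal G_j\ne\{0\}$.*

**Proof.** Consider the system

$$\Big\{\sum_jf_j(x)<0,\ x\in X;\ \ \omega'f_j\ge0,\ \omega\in\mathcal G_j,\ j\in[r]\Big\}$$

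in the unknowns $f_1,\dots,f_r\in\mathbb R^X$. For any solution, the sets $\{f_j<0\}$ cover $X$, so one of them has at least $|X|/r$ elements. It contains the support of some $\omega\in\mathcal G_j$, and then $\omega'f_j<0$. Hence the system is inconsistent.

By Motzkin's transposition theorem (see Remark 2.6 in [11]), there are $\gamma\in\mathbb R_+^X\setminus\{0\}$ and multipliers $c_{j,\omega}\ge0$ with $\gamma=\sum_{\omega\in\mathcal G_j}c_{j,\omega}\omega$ for every $j$. ∎

The next statement is a known variant of Forster's scaling [9]; compare the reweighting theorem of [5]. We include a short proof.

**PROPOSITION 2.2.** *Let $B\neq\emptyset$ be finite and $u:B\to\mathbb R^p$. There is $\omega\in\mathbb R^B_+\setminus\{0\}$ such that the orthogonal projector $Q$ of $\mathbb R^B$ onto the span of the $p$ coordinate functions of $\omega u$ satisfies $Q_{xx}\le p/|B|$ for all $x\in B$.*

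**Proof.** Let $\omega$ range over the unit simplex of $\mathbb R^B$, whose vertices we denote by $e_x$. Let $G_x$ be the set of those $\omega$ for which $Q_{xx}\le p/|B|$. It is closed, because it is defined by the inequalities

$$\big(\omega(x)\,v'u(x)\big)^2\le\frac p{|B|}\sum_{\bar x\in B}\big(\omega(\bar x)\,v'u(\bar x)\big)^2,\qquad v\in\mathbb R^p.$$

The sets $G_x$ cover the simplex, since $\operatorname{tr}Q\le p$. Thus the map $\omega\mapsto\operatorname{conv}\{e_x\mid\omega\in G_x\}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\omega$. Then $\omega\in G_x$ whenever $\omega(x)>0$, and the same holds trivially when $\omega(x)=0$. ∎

From now on $X=[\ell]^m$. For $T\subset[m]$ and $a\in[\ell]^T$, the set $Z(T,a)=\{x\in X\mid x_T=a\}$ is a *cell of order $|T|$*. A *hull* is a map $T\mapsto\widehat T$ on the subsets of $[m]$ which preserves inclusion and satisfies $T\subset\widehat T$. The following is the density argument of [12], adapted to a hull.

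**PROPOSITION 2.3.** *Fix a hull and $\varepsilon>0$. Let $r\le\ell^{\varepsilon\kappa}$, where $\ell\ge2$, and let $A\subset X$ satisfy $|A|\ge|X|/r$. Then there are $T_0$ with $|T_0|\le\kappa$ and a cell $Z=Z(T,a)$, with $T=\widehat{T_0}$, such that $B=A\cap Z$ satisfies $|B|\ge|Z|/r$ and*

$$|\{x\in B\mid x_S=b\}|\le\ell^{-(1-\varepsilon)|S|}\,|B|\qquad(S\cap T=\emptyset,\ b\in[\ell]^S).\tag{2.1}$$

**Proof.** Among all $T_0\subset[m]$ and all cells $Z=Z(\widehat{T_0},a)$, maximize $\ell^{-\varepsilon|T_0|}|A\cap Z|/|Z|$. Averaging over $a$ for $T_0=\emptyset$ shows that the maximum is at least $1/r$. This gives $|T_0|\le\kappa$ and $|B|\ge|Z|/r$.

Suppose that (2.1) fails. Then the density of $A$ in $Z\cap Z(S,b)$ exceeds $\ell^{\varepsilon|S|}|B|/|Z|$. The hull of $T_0\cup S$ contains $T\cup S$, so $Z\cap Z(S,b)$ is partitioned into cells on that hull. The density of $A$ is at least as large in one of them, which contradicts maximality. ∎

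## 3. EXISTENCE OF AFFINE COMBINATIONS

A *pseudoexpectation of order $e$*, in the sense of Sherali and Adams, is a linear functional $L$ on the real functions on $\{\pm1\}^m$ such that $L(1)=1$, and $L(f)\ge0$ whenever $f\ge0$ depends on at most $e$ coordinates.

Let $h,\kappa,t$ be positive integers with $h,\kappa\le t\le m$. We call $L$ *$(h,\kappa,t)$-regular* if it has order $11t$ and there is a hull with the following property. Whenever $|T_0|\le\kappa$, the set $T=\widehat{T_0}$ has at most $t$ elements, and

$$L(1_{T,\zeta}\,\chi_S)=0\qquad(\zeta\in\{\pm1\}^T,\ \ S\cap T=\emptyset,\ \ 0<|S|<h).\tag{3.1}$$

Every pseudoexpectation of order $11t$ is $(1,t,t)$-regular, with the identity as hull. Larger values of $h$ will allow larger ranks.

Let $Y=\{\pm1\}^{[m]\times[\ell]}$. For $y\in Y$ and $a\in[\ell]^T$, put $y(a)=(y_{i,a_i})_{i\in T}$.

**THEOREM 3.1.** *For each $\varepsilon\in(0,1/3)$ there is $\ell_0$ such that the following holds. Let $L$ be $(h,\kappa,t)$-regular, and let*

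$$\ell\ge\max\{\ell_0,m^{4/\varepsilon}\},\qquad 1\le r\le\ell^{\varepsilon\kappa},\qquad s+1\le\ell^{(1-3\varepsilon)h}.$$

*Then, for any maps $g_1,\dots,g_r:X\to\mathbb R^s$, there are $y\in Y$ and $\lambda\in\mathbb R^X$ such that (1.3) holds and*

$$\sum_{x\in Z(T,a)}\lambda(x)=0\quad\text{whenever }|T|\le t\text{ and }L(1_{T,y(a)})=0.\tag{3.2}$$

**Proof.** Put $u_j(x)=(1,g_j(x))\in\mathbb R^{s+1}$, $d=10t$ and $q=2m\log_2\ell$. Since $m\le\ell^{\varepsilon/4}$, we can choose $\ell_0$ so that

$$m+1\le\ell^{0.1},\qquad m\sqrt q\,\ell^{-\varepsilon}\le\tfrac1{10},\qquad\ell^{0.9}\ge256.\tag{3.3}$$

Note also that $r\le\ell^t$ and $s+1\le\ell^t$.

*Step 1. Decomposition.* For each $j$ and each $A\subset X$ with $|A|\ge|X|/r$, take $Z$ and $B$ from Proposition 2.3. Apply Proposition 2.2 to the restriction of $u_j$ to $B$, and extend the resulting $\omega$ by zero. These vectors form a family $\mathcal G_j$ as in Proposition 2.1. By that proposition and Carathéodory's theorem, there is $\gamma\ge0$, $\gamma\ne0$, which for every $j$ is a sum of at most $\ell^m$ positive multiples of members of $\mathcal G_j$. Call the summands the *$j$-pieces*.

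Each $j$-piece $\omega$ comes with a cell $Z=Z(T,a)$ of order at most $t$ for which (3.1) holds, and with a set $B\subset Z$ which contains its support and satisfies (2.1). It also comes with the projector $Q$ of $\mathbb R^B$ onto the span of the coordinates of $\omega u_j$, and

$$\sum_{\bar x\in B}Q_{x\bar x}^2=Q_{xx}\le\frac{s+1}{|B|}\le\ell^{3t-m},\qquad x\in B.\tag{3.4}$$

Functions on $X$ are restricted to $B$ before $Q$ is applied.

For each cell $Z$ of order at most $t$, let $\gamma_{j,Z}$ be the sum of the $j$-pieces whose cell is $Z$. Let $\mathcal M_Z$ consist of the coordinate functions of $\gamma_{j,Z}u_j$, $j\in[r]$, and of $\gamma1_Z$. All these functions vanish outside $Z$. There are at most $(m\ell+1)^t\le\ell^{1.1t}$ such cells, so $\mathcal M=\bigcup_Z\mathcal M_Z$ has at most $2\ell^{3.1t}$ elements.

Let $V\subset\mathbb R^X$ be spanned by the products $\mu f$, where $\mu\in\mathcal M$ and $f$ is independent of some $d+1$ coordinates. If $m\le d$, this means $V=\{0\}$. Let $P$ be the orthogonal projector onto $V$. We have

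$$\dim V\le|\mathcal M|\,m^{d+1}\ell^{m-d-1}\le2\ell^{m-5.9t}.\tag{3.5}$$

None of these objects depends on $y$.

*Step 2. Removal of high degrees.* Given $y\in Y$, put $\psi_S(x)=\chi_S(y(x))$ and $\psi=\psi_{[m]}$, and define

$$\eta=-\psi\cdot P\psi,\qquad\theta=1+\eta=\psi\cdot(\psi-P\psi).$$

Then $\theta\psi_S=\psi_{[m]\setminus S}\cdot(\psi-P\psi)$. If $|S|>d$ and $\mu\in\mathcal M$, then $\mu\psi_{[m]\setminus S}\in V$. Therefore

$$\sum_x\mu(x)\theta(x)\psi_S(x)=0\qquad(\mu\in\mathcal M,\ |S|>d).\tag{3.6}$$

*Step 3. Choice of $y$.* Take $y$ uniformly at random. The vector $\psi$ has the identity as its matrix of second moments, so $\mathbb E\|\eta\|^2=\mathbb E\|P\psi\|^2=\dim V$. By (3.5) and Markov's inequality,

$$\|\eta\|^2\le2^{t+3}\ell^{m-5.9t}\tag{3.7}$$

except with probability at most $2^{-t-2}$.

Next fix a piece, a point $x\in B$, and a set $S$ disjoint from $T$ with $|S|\ge h$. Then

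$$(Q\psi_S)(x)=\sum_{b\in[\ell]^S}\Big(\sum_{\bar x\in B,\ \bar x_S=b}Q_{x\bar x}\Big)\prod_{i\in S}y_{i,b_i}$$

is a polynomial of degree at most $|S|$ in $y$. By the Cauchy–Schwarz inequality, (2.1) and (3.4), its second moment is at most

$$\ell^{-(1-\varepsilon)|S|}|B|\,Q_{xx}\le(s+1)\,\ell^{-(1-\varepsilon)|S|}\le\ell^{-2\varepsilon|S|}.$$

The hypercontractive inequality ([21], Theorem 9.21) states that $\|f\|_{L^q}\le(q-1)^{p/2}\|f\|_{L^2}$ for $q\ge2$ and every polynomial $f$ of degree at most $p$ in independent uniform signs. Hence the random variable

$$\Theta(x)=\sum_{S\cap T=\emptyset,\ |S|\ge h}|(Q\psi_S)(x)|$$

has $L^q$ norm at most $(1+\sqrt q\,\ell^{-\varepsilon})^m-1<1/8$, by (3.3). It exceeds $1/2$ with probability at most $4^{-q}=\ell^{-4m}$. There are at most $r\ell^{2m}\le\ell^{3m}$ choices of a piece and a point. Thus, except with probability at most $\ell^{-m}\le2^{-t-2}$,

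$$\Theta(x)\le\tfrac12\quad\text{for all pieces and all }x\in B.\tag{3.8}$$

Finally, single out one $1$-piece, with cell $Z(T^*,a^*)$. The numbers $L(1_{T^*,\zeta})$ add up to $1$, and $y(a^*)$ is uniformly distributed. So, with probability at least $2^{-t}$,

$$L(1_{T^*,y(a^*)})>0.\tag{3.9}$$

We fix $y$ satisfying (3.7), (3.8) and (3.9).

At most $(m+1)^d\le\ell^t$ sets $S$ have $|S|\le d$. By (3.4), (3.7) and (3.3), every piece satisfies

$$\sum_{|S|\le d}|(Q(\eta\psi_S))(x)|\le\ell^t\,Q_{xx}^{1/2}\,\|\eta\|\le\big(2^{t+3}\ell^{-0.9t}\big)^{1/2}\le\tfrac14,\qquad x\in B.\tag{3.10}$$

*Step 4. The combination.* Put

$$D=\sum_{S\subset[m]}L(\chi_S)\psi_S,\qquad\tilde\lambda=\gamma\,\theta\,D.$$

On a cell $Z=Z(T,a)$ of order at most $t$, the identity $1_{T,\zeta}=2^{-|T|}\sum_{J\subset T}\chi_J(\zeta)\chi_J$ gives

$$D=\sum_{S\cap T=\emptyset}\beta_S\psi_S,\qquad\beta_S=2^{|T|}L(1_{T,y(a)}\chi_S).$$

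Let $D_Z$ be the part of this sum with $|S|\le d$. For such $S$, the nonnegative functions $1_{T,y(a)}(1\pm\chi_S)$ depend on at most $11t$ coordinates, and so $|\beta_S|\le\beta_\emptyset$. By (3.6),

$$\sum_x\mu\,\theta D=\sum_x\mu\,\theta D_Z,\qquad\mu\in\mathcal M_Z.\tag{3.11}$$

If $L(1_{T,y(a)})=0$, then $D_Z=0$. Taking $\mu=\gamma1_Z$ in (3.11) proves (3.2) for $\tilde\lambda$.

Now fix $j$. Apply (3.11) to the coordinates of $\gamma_{j,Z}u_j$, sum over $Z$, and split each $\gamma_{j,Z}$ into its pieces. This yields

$$\sum_x\tilde\lambda\,u_j=\sum_{\omega}\ \sum_{x\in B}\omega\,\theta D_Z\,u_j,\tag{3.12}$$

where $\omega$ runs over the $j$-pieces, each with its own $Z$ and $B$. For one piece, (3.1) shows that $\theta D_Z=\beta_\emptyset+\rho$, where

$$\rho=\sum_{h\le|S|\le d}\beta_S\psi_S+\sum_{|S|\le d}\beta_S\,\eta\psi_S$$

and all the sets $S$ are disjoint from $T$. By (3.8) and (3.10), $|Q\rho|\le\frac34\beta_\emptyset$ on $B$. The coordinates of $\omega u_j$ lie in the range of $Q$, so

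$$\sum_{x\in B}\omega\,\theta D_Z\,u_j=\sum_{x\in B}\omega\,(\beta_\emptyset+Q\rho)\,u_j,\qquad\beta_\emptyset+Q\rho\ge\tfrac14\beta_\emptyset\ge0.$$

Consequently (3.12) is a nonnegative combination of the vectors $u_j(x)$. Its first coordinate is $\Lambda=\sum_x\tilde\lambda(x)$, which does not depend on $j$. Taking $j=1$ and using (3.9), we get $\Lambda>0$. Then $\lambda=\tilde\lambda/\Lambda$ satisfies (1.3) and (3.2). ∎

**REMARK 3.1.** The passage from pseudoexpectations to lower bounds for general linear formulations originates in [4] and [18], where an additive error is allowed. In Step 2, multiplication by the full parity turns high degree into low dimension. This idea is adapted from the rank arguments of Pitassi and Robere for span programs [24]. Proposition 2.1 removes the error term, and the projectors $Q$, together with (3.1), let us treat a convex set of high rank as a single constraint.

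## 4. A SYSTEM OF PARITY CONDITIONS

Fix $\varepsilon\in(0,1/10]$ and a multiple $\Delta$ of $6$ with $\Delta\ge9/\varepsilon^2$. For every sufficiently large $\nu$ there is a simple $\Delta$-regular graph on $\nu$ vertices whose second largest eigenvalue is at most $3\sqrt\Delta$ [10]. Identify its edges with $[m]$, where $m=\Delta\nu/2$, and let $E_v$ be the set of edges at the vertex $v$.

For a set $R$ of vertices, let $e(R)$ be the number of edges inside $R$, and let $\partial R$ be the set of edges with exactly one end in $R$. The eigenvalue bound gives $2e(R)\le\Delta|R|^2/\nu+3\sqrt\Delta\,|R|$. Therefore

$$e(R)\le\varepsilon\Delta|R|\quad\text{and}\quad|\partial R|\ge(1-2\varepsilon)\Delta|R|\qquad\text{if }|R|\le\varepsilon\nu.\tag{4.1}$$

Choose signs $b_v$ whose product is $-1$. The Tseitin equations $\chi_{E_v}(z)=b_v$ have no common solution, since every edge occurs in two of them. The functional in the next proof is Grigoriev's [15], and the hull is a closure operation of the kind used in [1].

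**PROPOSITION 4.1.** *Let $h=\lceil(1-4\varepsilon)\Delta\rceil$, $t=\lfloor\varepsilon\nu\rfloor$ and $\kappa=\lfloor\varepsilon t/3\rfloor$. If $\nu$ is large enough, there is an $(h,\kappa,t)$-regular $L$ such that $L(1_{E_v,\zeta})=0$ whenever $\zeta$ violates the equation at $v$.*

**Proof.** We may assume that $t\ge\Delta$ and $\kappa\ge1$. Write $b_R=\prod_{v\in R}b_v$. Put $L(\chi_{\partial R})=b_R$ for $|R|\le\varepsilon\nu/2$, and $L(\chi_S)=0$ for all other $S$. This is unambiguous. Indeed, if two such sets have the same boundary, their symmetric difference has empty boundary, and so is empty by (4.1).

Let $J\subset[m]$ have at most $11t$ elements. If $|R|\le\varepsilon\nu$ and $\partial R\subset J$, then (4.1) and $\Delta\ge900$ give $|R|\le\varepsilon\nu/2$. Hence

$$\mathcal H=\{R\mid|R|\le\varepsilon\nu/2,\ \partial R\subset J\}$$

is a group under symmetric difference. If $f$ depends only on $z_J$, then $L(f)$ is the average over $z$ of $f(z)\sum_{R\in\mathcal H}b_R\chi_{\partial R}(z)$. For fixed $z$, the last sum is that of a character of $\mathcal H$, so it is nonnegative. Thus $L$ has order $11t$. On the coordinates $E_v$ it is a probability distribution under which $b_v\chi_{E_v}$ has mean $1$. This proves the last assertion.

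To define the hull, write $E_H=\bigcup_{v\in H}E_v$. Given $T_0$, start from $H=\emptyset$, and repeatedly add to $H$ a new vertex having more than $2\varepsilon\Delta$ edges in $T_0\cup E_H$. The final $H$ is the smallest set to which no vertex can be added, so it increases with $T_0$. Put $T=\widehat{T_0}=T_0\cup E_H$.

Let $|T_0|\le\kappa$. At every stage, $2\varepsilon\Delta|H|\le2|T_0|+e(H)$. As long as $|H|\le\varepsilon\nu$, (4.1) gives

$$|H|\le\frac{2\kappa}{\varepsilon\Delta}\le\varepsilon\nu-1.$$

By induction this holds throughout. Therefore $|T|\le\kappa+2\kappa/\varepsilon\le t$.

Finally, suppose that $L(1_{T,\zeta}\chi_S)\ne0$, with $S\ne\emptyset$ disjoint from $T$. Expanding $1_{T,\zeta}$, we find $R$ with $|R|\le\varepsilon\nu/2$ and $S=\partial R\setminus T$. Since $E_H\subset T$, we may replace $R$ by $R\setminus H$, which must be nonempty. Each of its vertices has at most $2\varepsilon\Delta$ edges in $T$. By (4.1), $|S|\ge(1-4\varepsilon)\Delta$, and (3.1) follows. ∎

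We now encode the equations by a standard construction (cf. [13]). Let $I$ be the set of pairs $(v,a)$ with $a\in[\ell]^{E_v}$. For $x\in X$, let $w^x\in\{0,1\}^I$ be the incidence vector of the pairs $(v,x_{E_v})$. For $y\in Y$, let $I(y)$ consist of the pairs $(v,a)$ such that $y(a)$ violates the equation at $v$. Denote by $F$ the solution set of

$$\Big\{\sum_{i\in I(y)}w_i>0,\ \ y\in Y\Big\}.\tag{4.2}$$

Since $y(x)$ always violates some equation, $w^x\in F$ for every $x\in X$.

**PROPOSITION 4.2.** *Let $\nu$ be large enough in terms of $\varepsilon$ and $\Delta$. Let $\ell\ge\max\{\ell_0,m^{4/\varepsilon}\}$ and $s+1\le\ell^{(1-7\varepsilon)\Delta}$. Then every convex set $C$ with $\{w^x\mid x\in X\}\subset C\subset F$ satisfies*

$$\mathrm{xc}_s(C)>\ell^{\varepsilon^3\nu/4}.$$

**Proof.** In Proposition 4.1 we have $(1-3\varepsilon)h\ge(1-7\varepsilon)\Delta$ and, for large $\nu$, $\kappa\ge\varepsilon^2\nu/4$ and $t\ge\Delta$. Suppose that $C$ has a formulation of rank $s$ and size at most $\ell^{\varepsilon^3\nu/4}$. Apply Theorem 3.1 to the maps given by Proposition 1.1(ii). We obtain $y$ and $\lambda$ with $\bar w=\sum_x\lambda(x)w^x\in C$.

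The coordinate $(v,a)$ of $\bar w$ is the sum of $\lambda$ over $Z(E_v,a)$. By (3.2), it vanishes for all $(v,a)\in I(y)$. Thus $\bar w$ violates (4.2), contrary to $C\subset F$. ∎

## 5. LOWER BOUNDS

A convex subset of $K(n,k)$ or of $U(n)$ will be called *full* if it contains all the $0/1$ points of that set. In particular, $K(n,k)$ and $U(n)$ are full subsets of themselves.

**THEOREM 5.1.** *For every $\delta\in(0,1)$ there is $c>0$ such that the following statements hold.*

*(i) If $1/c\le k\le n^c$ and $s\le n^{2-\delta}$, then $\mathrm{xc}_s(C)\ge n^{ck}$ for every full convex subset $C$ of $K(n,k)$.*

*(ii) If $n$ is large enough and $s\le n^{3-\delta}$, then $\mathrm{xc}_s(C)\ge2^{n^c}$ for every full convex subset $C$ of $U(n)$.*

*(iii) If $n$ is large enough and $s\le n^{2-\delta}$, then $\mathrm{xc}_s(\mathrm{COR}(n))\ge2^{n^c}$.*

**Proof.** Take $\varepsilon=\delta/24$ and $\Delta$ as in Section 4. Put $c_1=\varepsilon/(5\Delta)$ and $c_2=\varepsilon^3/(4\Delta)$. Let $p=2$ in (i) and (iii), and $p=3$ in (ii). For $\nu\le n^{c_1}$, define

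$$\ell=\big\lfloor(n/(2\Delta\nu))^{p/\Delta}\big\rfloor,\qquad\text{so that}\quad2\Delta\nu\,\ell^{\Delta/p}\le n.\tag{5.1}$$

If $n$ is large, then $\ell^\Delta\ge n^{p-\varepsilon}$, uniformly in $\nu$. It follows, again for large $n$, that

$$\ell\ge n^{1/\Delta}\ge\max\{\ell_0,m^{4/\varepsilon}\},\qquad\ell^{(1-7\varepsilon)\Delta}\ge n^{p-22\varepsilon}\ge s+1.$$

So, for large $\nu$, Proposition 4.2 applies and gives the lower bound $n^{c_2\nu}$. By Proposition 1.1(i), it remains to obtain a set as in Proposition 4.2 by an affine section and a projection.

(i) Let $\nu=\lfloor k/2\rfloor$. Split each $E_v$ into halves $E_v^1$ and $E_v^2$. Create a node $(v,i,a)$ for each $v$, each $i\in\{1,2\}$ and each $a\in[\ell]^{E_v^i}$. The nodes with given $(v,i)$ form a *class*. If $k$ is odd, create one further node, the apex. By (5.1), we can complete these to $n$ nodes by adding unused ones.

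The pairs $\{(v,1,a),(v,2,\bar a)\}$ correspond to the elements of $I$, and their weights are left free. Give weight $1$ to each pair $\{(v,i,a),(\bar v,\bar\imath,\bar a)\}$ with $v\ne\bar v$ such that $a$ and $\bar a$ agree wherever both are defined. Give weight $1$ also to the pairs joining the apex to a node of a class. Give weight $0$ to all other pairs.

A $k$-clique in the support must take exactly one node from each of the $2\nu$ classes, and the labels of these nodes fit together into some $x\in X$. The resulting section of $K(n,k)$ is therefore

$$\{w\in\mathbb R^I_+\mid\operatorname{supp}w\supset\operatorname{supp}w^x\text{ for some }x\in X\},$$

which lies in $F$. The corresponding section of $C$ contains every $w^x$, because $C$ is full. Hence $\mathrm{xc}_s(C)\ge n^{c_2k/3}$. If $c$ is small enough, the condition $1/c\le k\le n^c$ guarantees all the requirements on $\nu$ and $n$.

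(ii) Let $\nu=\lfloor n^{c_1}\rfloor$. Split each $E_v$ into three ordered lists of length $\Delta/3$. Take the $m\ell$ entries of $y$ as unknowns. For each list, each initial segment $J$ of length at least $2$, and each $a\in[\ell]^J$, introduce an unknown standing for $\prod_{i\in J}y_{i,a_i}$. It is defined by one equation in three distinct unknowns, which expresses it as the preceding partial product times an entry of $y$. Altogether we use at most $2\Delta\nu\ell^{\Delta/3}\le n$ unknowns.

For $(v,a)\in I$, the condition $\prod_{i\in E_v}y_{i,a_i}=b_v$ is now an equation in three unknowns, one for each list. Leave the weights of these equations free. Give weight $1$ to the defining equations and weight $0$ to all others. The resulting section of $U(n)$ is $F\cap\mathbb R_+^I$, and that of $C$ contains every $w^x$. Finally, $n^{c_2\nu}\ge2^{n^c}$ for $c<c_1$ and large $n$.

(iii) Let $\nu=\lfloor n^{c_1}\rfloor$, and use the nodes of (i) with $k=2\nu$. In $\mathrm{COR}(n)$, set to zero the diagonal entries of the unused nodes and the entries of the pairs which received weight $0$. This defines a face. On that face the trace is at most $2\nu$, and equality defines a smaller face, whose vertices correspond to the points $x\in X$. Its projection onto the free pairs is $\operatorname{conv}\{w^x\mid x\in X\}\subset F$. We conclude as in (ii). ∎

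**REMARKS**

5.1. The exponents $2$, $3$ and $2$ in the conditions on $s$ cannot be increased, because a convex set in $\mathbb R^N$ is a single constraint of rank $N$. Moreover, $K(n,k)$ is the projection of the solution set of

$$\Big\{\alpha_J\ge0;\ \ w_e\ge\sum_{J\supset e}\alpha_J;\ \ \sum_J\alpha_J>0\Big\},$$

where $J$ runs over the sets of $k$ nodes and $e$ over the pairs. Thus, for fixed $\delta$, we have $\mathrm{xc}_s(K(n,k))=n^{\Theta(k)}$ throughout the range of (i).

5.2. The constant $c$ in (i) must tend to zero with $\delta$. Suppose that $2k\le n^{1-\delta/2}$, and divide the nodes evenly into $\lceil2kn^{\delta/2}\rceil$ groups. For each union of $k$ groups, take a variable vector constrained to lie in the cone generated by the pairs (edge incidence vector, $1$) of the $k$-cliques in that union. Each such constraint has rank at most $n^{2-\delta}$. Require that $w$ dominate the sum of the first components, and that the sum of the last components be positive. This is a formulation of $K(n,k)$ of size at most $(9n^{\delta/2})^k+n^2$.

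5.3. Let $C\subset\mathbb R^N$ be a polyhedron with $C+\mathbb R^N_+\subset C$ which has the same $0/1$ points as $K(n,k)$ or $U(n)$. A point of $[0,1]^N$ is dominated by the incidence vector of its support, so $C\cap[0,1]^N$ is a full subset. Hence the bounds in (i) and (ii), decreased by $N$, hold for $\mathrm{xc}_1(C)$. These are lower bounds on monotone separation complexity of the kind requested in [16] and [22].

5.4. Theorem 5.1 covers formulations by linear matrix inequalities of order at most $\sqrt s$. It says nothing about a single matrix inequality whose rank exceeds the dimension of the set.

## 6. CONSTRAINT LANGUAGES

Let $\Gamma$ be a finite set of relations on a finite set $\Omega$, with $|\Omega|\ge2$. A *constraint* applies a relation of $\Gamma$ to a tuple of variables, and an *instance* is a set of constraints. Index the coordinates of $w$ by all constraints on $n$ variables, and let $U_\Gamma(n)$ be the solution set of

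$$\Big\{w\ge0;\ \ \sum_{i\text{ violated by }z}w_i>0,\ \ z\in\Omega^n\Big\}.\tag{6.1}$$

An instance is *$e$-consistent* if there are probability distributions on the assignments to the sets of at most $e$ variables which agree on common marginals, and each of which is supported on assignments satisfying the constraints inside its set.

We use the following consequences of Theorems 1 and 2 in [27]; see also [2]. Here *bounded width* means solvability by local consistency methods, as characterized in [3].

(a) If $\Gamma$ has bounded width, there is a constant $e$, at least the maximal arity, such that every $e$-consistent instance is satisfiable.

(b) Otherwise, there is $\beta>0$ such that, for all large $\nu$, some unsatisfiable instance on $\nu$ variables is $\lfloor\beta\nu\rfloor$-consistent.

**THEOREM 6.1.** *If $\Gamma$ has bounded width, then $U_\Gamma(n)$ is the projection of the solution set of $n^{O(1)}$ linear inequalities, only one of them strict. Otherwise, there is $c>0$, depending on $\Gamma$, such that $\mathrm{xc}_s(U_\Gamma(n))\ge2^{n^c}$ for all large $n$ and all $s\le n^c$.*

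**Proof.** Suppose that (a) applies. The families of distributions on sets of at most $e$ of the $n$ variables which agree on common marginals form a nonempty polytope $\{\mu\ge0\mid A\mu=b\}$, with $O(n^e)$ coordinates. The expected violated weight is a bilinear expression $w'G\mu$. By (a), a vector $w\ge0$ belongs to $U_\Gamma(n)$ if and only if the minimum of $w'G\mu$ over this polytope is positive. By linear programming duality, $U_\Gamma(n)$ is the projection of the solution set of

$$\{w\ge0;\ \ A'\xi\le G'w;\ \ b'\xi>0\}.$$

Now take an instance as in (b). Fix a surjection $\varphi:\{\pm1\}^p\to\Omega$ and a right inverse of it, and encode each variable by a block of $p$ signs, so that $m=p\nu$. Through the right inverse, the given distributions induce compatible distributions on all sets of at most $\lfloor\beta\nu\rfloor$ signs. Let $L(\chi_S)$ be the corresponding mean for such sets $S$, and $0$ for larger ones. Then $L$ is $(1,t,t)$-regular for $t=\lfloor\beta\nu/11\rfloor$. If $\nu$ is large, the blocks of any one constraint contain at most $t$ signs, and $L$ gives mass zero to every assignment of those signs whose decoding violates that constraint.

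Consider $\nu\ell^p$ new variables $(i,a)$, with $i\in[\nu]$ and $a\in[\ell]^p$. For $x\in X$, copy the instance, replacing each variable $i$ by $(i,a)$, where $a$ is the restriction of $x$ to block $i$. If $\nu\ell^p\le n$, the incidence vector $w(x)$ of this copy belongs to $U_\Gamma(n)$.

Each $y\in Y$ defines the assignment $(i,a)\mapsto\varphi(y(a))$, where $a$ is placed on block $i$. Extend it arbitrarily to the unused variables. If a constraint is violated by this assignment, the set of those $x$ whose copy contains it is either empty or a cell $Z(T,a)$ with $|T|\le t$ and $L(1_{T,y(a)})=0$. Hence, for every $\lambda$ satisfying (3.2), the point $\sum_x\lambda(x)w(x)$ violates (6.1).

Take $\varepsilon=1/6$ and $\ell=m^{24}$. For large $\nu$, Theorem 3.1 and Proposition 1.1(ii) give

$$\mathrm{xc}_s(U_\Gamma(n))>\ell^{t/6}\qquad\text{if }s+1\le\ell^{1/2}.$$

Choose the largest $\nu$ with $\nu(p\nu)^{24p}\le n$. Then $\nu$ is of order $n^{1/(24p+1)}$, and any $c<1/(24p+1)$ has the required property. ∎

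## REFERENCES

1. M. Alekhnovich, A.A. Razborov, Lower bounds for polynomial calculus: non-binomial case, Proc. Steklov Inst. Math. 242 (2003).
2. A. Atserias, J. Ochremiak, Proof complexity meets algebra, ACM Trans. Comput. Logic 20 (2019).
3. L. Barto, M. Kozik, Constraint satisfaction problems solvable by local consistency methods, J. ACM 61 (2014).
4. S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016).
5. M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, Proc. ITCS, 2015.
6. H. Fawzi, P.A. Parrilo, Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity, arXiv:1311.2571.
7. W. Fenchel, A remark on convex sets and polarity, Comm. Sém. Math. Univ. Lund, Tome Suppl. (1952).
8. S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015).
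9. J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002).
10. J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).
11. M.A. Goberna, V. Jornet, M.M.L. Rodríguez, On linear systems containing strict inequalities, Linear Algebra Appl. 360 (2003).
12. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016).
13. M. Göös, T. Pitassi, Communication lower bounds via critical block sensitivity, SIAM J. Comput. 47 (2018).
14. J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013).
15. D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001).
16. P. Hrubeš, On ε-sensitive monotone computations, Comput. Complexity 29 (2020).
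17. P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300.
18. P.K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, Proc. STOC, 2017.
19. J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, Proc. STOC, 2015.
20. T. Netzer, On semidefinite representations of non-closed sets, Linear Algebra Appl. 432 (2010).
21. R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
22. M. de Oliveira Oliveira, P. Pudlák, Representations of monotone Boolean functions by linear programs, ACM Trans. Comput. Theory 11 (2019).
23. F. Part, Nonnegative rank bounds for the algebraic monotone calculus, arXiv:2611.01055.
24. T. Pitassi, R. Robere, Lifting Nullstellensatz to monotone span programs over any field, Proc. STOC, 2018.
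25. J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, SIAM J. Optim. 30 (2020).
26. K. Sheshadri, Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares, arXiv:2607.23471.
27. J. Thapper, S. Živný, The limits of SDP relaxations for general-valued CSPs, ACM Trans. Comput. Theory 10 (2018); arXiv:1612.01147.
28. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991).
29. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.
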